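# HOW OFTEN THE BAYESIAN ESTIMATE OF THE NUMBER OF CHANGE POINTS IS WRONG

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lee (1998) proved that the posterior mode of the number of change points, under a uniform prior on their locations, is consistent in probability. We determine how far this can be strengthened when the mode is recomputed as observations accumulate. We assume a one-parameter exponential family, a positive, bounded and continuous prior density for its parameter, and a fixed bound on the number of change points which exceeds the true number. If there is no change, the mode is almost surely wrong infinitely often. Its number of errors up to sample size $N$ is almost surely $(\log N)^{2+o(1)}$, and after division by $(\log N)^2$ it converges in distribution to an explicit Lévy law. If there are well separated changes, all before a fixed fraction of $N$, a Lévy limit holds for the errors between $N$ and $N^t$, and the probability of no error between $N$ and $tN$ tends to an explicit negative power of $t$. In the no-change case we also give an integral test on the prior for almost sure consistency.

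*Key words and phrases:* Change points, Lévy distribution, posterior mode, Shiryaev–Roberts statistic, strong consistency.

## 1. Introduction

Let $X^{(n)}=(x_1,\dots,x_n)$ consist of independent observations, modelled by

$$x_i\sim f(\cdot;\theta_r)\quad\text{for } J_{r-1}<i\le J_r,\qquad r=1,\dots,k+1, \tag{1.1}$$

where $0=J_0<J_1<\dots<J_{k+1}=n$. Give $k$ a prior $\pi(k)$, make $J=(J_1,\dots,J_k)$ uniform given $k$, and draw the $\theta_r$ independently from a density $g$. Then

$$\pi(k\mid X^{(n)})\propto \pi(k)\binom{n-1}{k}^{-1}\sum_J\prod_{r=1}^{k+1}\int\prod_{J_{r-1}<i\le J_r}f(x_i;\theta)\,g(\theta)\,d\theta. \tag{1.2}$$

Write $\hat k_n$ for a maximizer of (1.2). Lee (1998) shows that $\hat k_n$ equals the true number $k_0$ with probability tending to one, provided that the family is regular, $k$ is bounded, and the true segments are much longer than $\log n$.

We ask whether the estimate, once right, stays right. For exponential families it does not, whenever the prior allows $k_0+1$ changes. If $k_0=0$, then

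$$\frac{\#\{n\le N:\hat k_n\ne0\}}{(\log N)^2}\ \xrightarrow{d}\ \left[\frac{8\,\pi(1)\,g(\theta^*)}{3\,\pi(0)\sqrt{I(\theta^*)}}\right]^2\frac1{Z^2}, \tag{1.3}$$

where $\theta^*$ is the true parameter, $I$ is the Fisher information and $Z$ is standard normal. Moreover $\hat k_n\neq 0$ infinitely often with probability one, so Lee's theorem has no almost sure version. For general $k_0$, under the assumptions of section 2, its conclusion holds simultaneously for $N<n\le N'$ if and only if $N'/N\to1$.

The errors come from spurious changes near the end of the sample. The order of (1.3) can be explained informally as follows. Runs of errors begin at a rate proportional to $1/n$, so about $\log N$ of them occur. A run caused by an apparent jump of size $\theta$ lasts about $\theta^{-2}$ observations. The smallest apparent jump is of order $1/\log N$, and the few longest runs dominate the count.

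Yao (1988) proves consistency in probability for Schwarz's criterion. Barry and Hartigan (1992), Lian (2010), Du, Kao and Kou (2016) and Guha and Datta (2021) give results of the same type for Bayesian procedures. Chambaz and Rousseau (2008) bound the probability of overestimation in a random-design change point model by a non-summable power of $n$. These results concern one sample size at a time.

Pollak (1987) finds the mean time to a false alarm for the Shiryaev–Roberts statistic, including its mixture form, when the initial distribution is known and the threshold is constant. Yakir (1995) and Pollak and Tartakovsky (2009) establish asymptotic exponentiality of false alarm times, and Gordon and Pollak (1997) allow a nuisance parameter under invariance. Our lemma 3(i) is a version of this known theory. Its proof uses a change of measure as in Yakir (1995) and the linearization of Lai and Siegmund (1977). Two further ingredients are needed here. One is a reduction of (1.2), with all locations and parameters unknown, to such a statistic, uniformly in $n$. The other is the law of the time that the mixture statistic spends above its threshold, which is governed by alternatives shrinking to the null.

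Hjort and Fenstad (1992) introduce limit laws for the number of errors of a strongly consistent estimator. Hannan and Quinn (1979) locate the boundary of strong consistency for the order of an autoregression. Our integral test plays the latter role for change point priors. Its sufficiency part rests on the familiar maximal inequality for mixtures of likelihood ratios (Robbins (1970)).

Section 2 lists the assumptions and notation. Section 3 states the theorems and derives them from three lemmas, and section 4 gives examples. The lemmas are proved in Appendix A, and a Brownian integral is evaluated in Appendix B.

## 2. Assumptions and Notations

### 2.1. Assumptions

For each $N$, let $x_1,x_2,\dots$ be an infinite independent sequence satisfying the following conditions.

- **(A1)** The densities, with respect to Lebesgue measure, are $f(x;\theta)=e^{\theta x-\psi(\theta)}f_0(x)$ for $\theta$ in an open interval $\Theta$.
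- **(A2)** The true parameter is $\theta_r^0$ on $(J_{r-1}^0,J_r^0]$, $r=1,\dots,k_0+1$, where $J_0^0=0$ and $J_{k_0+1}^0=\infty$. The number $k_0$ and the values $\theta_r^0\ne\theta_{r+1}^0$ are fixed. The lengths $\ell_r=J_r^0-J_{r-1}^0$ satisfy $\ell_r/\log N\to\infty$ for $r\le k_0$, and $J_{k_0}^0\le(1-3\varepsilon_0)N$ for some fixed $\varepsilon_0>0$.

The prior is subject to two conditions.

- **(B1)** $\pi(k)$ is a fixed positive distribution on $\{0,\dots,R_0\}$ with $R_0>k_0$, and $J$ is uniform given $k$.
- **(B2)** Given $(k,J)$, the $\theta_r$ are independent with a density $g$ that is positive, bounded and continuous on $\Theta$.

**Remark 1.** Condition (A2) describes a sample of size $N$ to which further observations from the last regime are appended. Lee's spacing condition then holds for all $N\le n\le N^t$, for any fixed $t$. The normal family with a normal prior meets all his other conditions as well as ours.

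**Remark 2.** If $k_0\ge1$, the spacing condition forces the true locations to move with $N$. If $k_0=0$, there is a single i.i.d. sequence. We therefore make almost sure statements only for $k_0=0$.

### 2.2. Notation

(1) Let $M(N,N')=\#\{N<n\le N':\hat k_n\ne k_0\}$ and $M_N=M(R_0,N)$. Ties in (1.2) are broken arbitrarily. The posterior odds against the truth are $\Omega_n=\pi(k\ne k_0\mid X^{(n)})/\pi(k_0\mid X^{(n)})$.

(2) $P$ is the true law, $P_\theta$ makes the observations i.i.d. with parameter $\theta$, and $\mathcal F_n=\sigma(x_1,\dots,x_n)$. Intervals $(j,n]$ consist of integers, and $S(j,n]=x_{j+1}+\dots+x_n$. The positive constants $c,C$ may change from line to line.

(3) Put $\theta^*=\theta^0_{k_0+1}$. For $\theta\ne\theta^*$, consider under $P_\theta$ the random walk with steps $\log\{f(x_i;\theta)/f(x_i;\theta^*)\}$. It is nonarithmetic with positive drift. By the renewal theorem, its overshoot over a level tending to infinity converges in distribution to a variable $\chi_\theta$ having a density (Siegmund (1985), Chapter VIII). Define

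$$\nu(\theta)=Ee^{-\chi_\theta},\qquad \kappa=\int\nu(\theta)g(\theta)\,d\theta\in(0,1),$$

$$\rho=\frac{(k_0+1)\pi(k_0+1)}{\pi(k_0)},\qquad c_0=\frac{8\rho\, g(\theta^*)}{3\sqrt{\psi''(\theta^*)}}.$$

Affine changes of $x$ and $\theta$ preserve these constants and the posterior of $k$. In all proofs we may thus take $\theta^*=0$, $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$.

(4) Let $\Lambda_\theta(j,n]$ be the likelihood ratio of $P_\theta$ to $P$ for the observations in $(j,n]$. For $j\ge J_{k_0}^0$ it equals $\exp\{\theta S(j,n]-(n-j)\psi(\theta)\}$. For $U\subset\Theta$, let $g(U)$ be its prior mass and put

$$L^U(j,n]=\int_U\Lambda_\theta(j,n]\,g(\theta)\,d\theta,\qquad R_n^U=\sum_{j=0}^{n-1}L^U(j,n].$$

The superscript is omitted if $U=\Theta$. For $k_0=0$, $R_n$ is the mixture Shiryaev–Roberts statistic. If $a_j\ge0$ is $\mathcal F_j$-measurable, Doob's submartingale inequality gives

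$$P\Big\{\sum_{j<n}a_jL^U(j,n]\ge y\ \text{ for some } n\Big\}\le\frac{g(U)}y\sum_jEa_j. \tag{2.1}$$

(5) Let $B_k(n)=\sum_J\prod_{r=1}^{k+1}L(J_{r-1},J_r]$, where $J_{k+1}=n$. Then (1.2) is proportional to $\pi(k)B_k(n)/\binom{n-1}k$.

## 3. Errors of the Posterior Mode

**Theorem 1.** *Assume (A1)–(A2) and (B1)–(B2). Fix $t>1$ and let $N\to\infty$.*

*(i) For every $y>0$,*

$$P\Big\{\max_{N<n\le tN}\Omega_n\le y\Big\}\to t^{-\rho\kappa/y},\qquad P\{M(N,tN)=0\}\to t^{-\rho\kappa}.$$

*(ii) If $\log N'/\log N\to t$, then*

$$\frac{M(N,N')}{(\log N)^2}\xrightarrow{d}\frac{(t-1)^2c_0^2}{Z^2}.$$

By (i) and monotonicity, for $N'\ge N$ we have $P\{M(N,N')=0\}\to1$ exactly when $N'/N\to1$.

**Theorem 2.** *Under the same assumptions with $k_0=0$,*

$$\frac{M_N}{(\log N)^2}\xrightarrow{d}\frac{c_0^2}{Z^2},\qquad\text{and}\qquad\frac{\log M_N}{\log\log N}\to2\quad a.s.$$

For the third theorem we replace (B1) by a condition that lets the prior $\pi_n$ on $(k,J)$ depend on $n$ more freely.

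- **(B1)′** $\pi_n$ is supported on $k\le R_0$, where $R_0\ge1$ is fixed, and $\pi_n(k,J)\le Cn^{-k}\pi_n(0)$ for all $k$ and $J$.

Write $p_n(j)=\pi_n(1,j)/\pi_n(0)$ for the prior odds of a single change at $j$.

**Theorem 3.** *Let $k_0=0$ and assume (A1), (B1)′ and (B2). Let $\gamma:[1,\infty)\to[0,1]$ be nonincreasing. The bounds on $p_n(j)$ below are required for all large $n$ and $n-\sqrt n\le j<n$.*

*(i) If $np_n(j)\le C\gamma(\sqrt n)$ and $\int_1^\infty\gamma(x)x^{-1}dx<\infty$, then $\pi(0\mid X^{(n)})\to1$ a.s.*

*(ii) If $np_n(j)\ge c\gamma(n)$ and $\int_1^\infty\gamma(x)x^{-1}dx=\infty$, then $\limsup_n\pi(1\mid X^{(n)})=1$ a.s.*

The proofs treat one range $(V,2V]$ of sample sizes at a time. Put $u=\log V$ and $w=\lceil u^q\rceil$, with $q$ a large constant. Cut $(V,2V]$ into blocks whose lengths lie between $u^4w$ and $3u^4w$. For $n$ in the block $(a,a+b]$, define

$$Q_n=\sum_{n-w<j<n}L(j,n],\qquad Q_n^*=\sum_{a\le j<n}L(j,n].$$

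**Lemma 1.** *Assume (A1), (A2) and (B2), and fix $R_0>k_0$ and $t>1$. There is a $q$ such that, for large $N$ and $N\le V\le N^t$, the following hold for all $n\in(V,2V]$ with probability at least $1-Cu^{-2}$.*

*(a) $B_k(n)\le V^{k-k_0-1/3}B_{k_0}(n)$ for every $k\le R_0$ other than $k_0$ and $k_0+1$.*

*(b) The terms of $B_{k_0+1}(n)$ with $J_{k_0+1}\le n-w$ sum to at most $(V/u)B_{k_0}(n)$.*

*(c) $|B_{k_0}(j)/B_{k_0}(n)-1|\le1/u$ for $n-w<j<n$.*

*(d) $|Q_n-Q_n^*|\le V/u$.*

The next two lemmas assume (A1), (B2) and $k_0=0$.

**Lemma 2.** *There is a $\delta_1>0$ such that, for all $0<\delta\le\delta_1$, $A>0$ and $n\ge1$,*

$$P\{R_n^{\{|\theta|\ge\delta\}}\ge A\}\le\frac C{A\delta}.$$

**Lemma 3.** *Let $u\to\infty$, $\log A\sim u$ and $u^4\le b\le u^C$. Put $D=\#\{1\le n\le b:R_n\ge A\}$.*

*(i) $P(D>0)\sim\kappa b/A$.*

*(ii) If $cu^{-2}\le\lambda\le u^{-1}$, then $E(1-e^{-\lambda D})\sim\frac83g(0)\sqrt{2\lambda}\;b/A$.*

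Lemma 3 holds along every admissible sequence of parameters, so it may be applied uniformly over the blocks below.

**Proof of Theorem 1.** The terms of $B_{k_0+1}(n)$ not covered by lemma 1(b) sum to $\sum_{n-w<j<n}B_{k_0}(j)L(j,n]$. On the event of lemma 1, for $n$ in the block $(a,a+b]$, it follows that

$$\frac{\pi(k_0+1\mid X^{(n)})}{\pi(k_0\mid X^{(n)})}=\frac{\rho B_{k_0+1}(n)}{(n-1-k_0)B_{k_0}(n)}=\{1+O(u^{-1})\}\frac{\rho Q_n^*}a+O(u^{-1}). \tag{3.1}$$

The odds of every other wrong value of $k$ are $O(V^{-1/3})$. Apply this with $V=N,2N,4N,\dots$ until the required range is covered. The exceptional probabilities sum to $O(1/\log N)$.

For $y>0$, let $D_a(y)$ count the $n\in(a,a+b]$ with $Q_n^*\ge ya/\rho$. These counts are independent across blocks. Each has the law of $D$ in lemma 3 with $A=ya/\rho$. For fixed $0<\eta<1$, (3.1) gives, with probability tending to one,

$$\sum_aD_a(1+\eta)\le M(N,N')\le\sum_aD_a(1-\eta). \tag{3.2}$$

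Here the left sum runs over the blocks contained in $(N,N']$, and the right sum over those meeting it. For either collection, $\sum_ab/a=\log(N'/N)+o(1)$.

When $N'=tN$, lemma 3(i) yields

$$P\Big\{\sum_aD_a(y)=0\Big\}=\prod_a\Big[1-\{1+o(1)\}\frac{\rho\kappa b}{ya}\Big]\to t^{-\rho\kappa/y}.$$

The limit is continuous in $y$, so (3.1) and (3.2) give both assertions of (i).

For (ii), take $\lambda=s/(\log N)^2$ with $s>0$. By lemma 3(ii),

$$E\exp\Big\{-\lambda\sum_aD_a(y)\Big\}=\prod_a\Big[1-\{1+o(1)\}\frac{c_0\sqrt{2\lambda}\,b}{ya}\Big]\to\exp\Big\{-\frac{(t-1)c_0\sqrt{2s}}y\Big\}. \tag{3.3}$$

This is the Laplace transform of $\{(t-1)c_0/y\}^2/Z^2$. Letting $\eta\to0$ in (3.2) finishes the proof.

**Proof of Theorem 2.** Use lemma 1 with $V=N=2^i$. By the Borel–Cantelli lemma, its conclusions hold almost surely for all large $i$. Since $Q_n^*\le R_n$, (3.1) shows that $M_N\le M_N^*+O(1)$ a.s., where

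$$M_N^*=\#\{n\le N:R_n\ge n/(2\rho)\}.$$

Split $\Theta$ at $|\theta|=\delta$. By (2.1) with $a_j=1/(j+1)$ for $j<N$, the probability that $R_n^{\{|\theta|<\delta\}}\ge n/(4\rho)$ for some $n\le N$ is at most $C\delta\log N$. By lemma 2, the expected number of $n\le N$ with $R_n^{\{|\theta|\ge\delta\}}\ge n/(4\rho)$ is at most $C\delta^{-1}\log N$. Taking $\delta=y^{-1/2}$, we obtain

$$P(M_N^*>y)\le\frac{C\log N}{\sqrt y},\qquad y\ge\delta_1^{-2}. \tag{3.4}$$

Let $N_0=\lfloor N^\varepsilon\rfloor$ with $0<\varepsilon<1$. By (3.4),

$$\limsup_N P\{M_{N_0}>\eta(\log N)^2\}\le C\varepsilon/\sqrt\eta .$$

By Theorem 1(ii), $M(N_0,N)/(\log N)^2$ converges in distribution to $(1-\varepsilon)^2c_0^2/Z^2$. Letting $\varepsilon\to0$ proves the first assertion.

For the second, take $N_i=2^{2^i}$ and $0<\varepsilon<1/2$. By (3.4), the probabilities $P\{M_{N_i}^*>(\log N_i)^{2+\varepsilon}\}$ are summable. Next apply the equality in (3.3) to the blocks in $(N_i,N_{i+1}]$, with $y=2$ and $\lambda=(\log N_i)^{\varepsilon-2}$. Markov's inequality gives

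$$P\Big\{\sum_aD_a(2)\le(\log N_i)^{2-\varepsilon}\Big\}\le\exp\{1-c(\log N_i)^{\varepsilon/2}\},$$

which is also summable. By (3.1), almost surely $\sum_aD_a(2)\le M_{N_{i+1}}$ for large $i$. Since $M_N$ is monotone and $\log N_{i+1}=2\log N_i$, the assertion follows.

**Proof of Theorem 3.** Lemma 1 does not involve the prior on $(k,J)$. Use it with $V=2^i$ as above. Together with (B1)′ it shows that, almost surely, the odds of each $k\ge2$ against $k=0$ tend to zero, and

$$\frac{\pi(1\mid X^{(n)})}{\pi(0\mid X^{(n)})}=\{1+o(1)\}\sum_{n-w<j<n}p_n(j)L(j,n]+o(1). \tag{3.5}$$

In case (i), the weights in (3.5) satisfy $p_n(j)\le a_j:=C\gamma(\sqrt j)/j$, and $\sum_j a_j<\infty$. For large $m$, (2.1) bounds the probability that the sum in (3.5) exceeds $\eta$ for some $n\ge2m$ by $\eta^{-1}\sum_{j\ge m}a_j$. Hence that sum tends to zero a.s.

In case (ii), $\sum_i\gamma(2^{i+1})=\infty$. This remains true if we keep only the indices with $\gamma(2^{i+1})\ge i^{-2}$. For such an index put $V=2^i$ and $A=yV/\gamma(2V)$, where $y\ge1$ is fixed. Then $\log A\sim\log V$.

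The events $\{\max_{V<n\le2V}Q_n^*\ge A\}$ are independent. By lemma 3(i), their probabilities are at least $c\gamma(2V)/y$ for large $i$, so infinitely many of them occur. When one occurs with $i$ large, lemma 1(d) gives $Q_n\ge A/2$ for some $n\in(V,2V]$. For this $n$, (3.5) is at least $cy$, with $c$ independent of $y$. As $y$ is arbitrary, (ii) follows.

## 4. Examples

**Normal observations.** Let the variance be one. Then (Siegmund (1985))

$$\nu(\theta^*+\theta)=2\theta^{-2}\exp\Big\{-2\sum_{m\ge1}m^{-1}\Phi(-|\theta|\sqrt m/2)\Big\}.$$

Lee's simulations use a uniform $\pi(k)$ on $\{0,1,2,3\}$ and a normal $g$ with variance 16, centred at the sample mean. Take the same prior with the fixed centre $\theta^*$. Then $\rho=k_0+1$ and $c_0=2(k_0+1)/(3\sqrt{2\pi})$, and numerical integration gives $\kappa\approx0.31$. The limiting probability of at least one error while the sample doubles is $1-2^{-\rho\kappa}$. For $k_0=0,1,2$ this is about $0.19$, $0.35$ and $0.48$.

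**Other location priors.** Let $k_0=0$, keep $\pi(k)$ fixed, and take $\pi_n(J\mid k)\propto\prod_{r=1}^kh(J_r/n)$. Suppose that $h$ is a continuous density on $[0,1]$, nonincreasing near 1. Theorem 3 applies with $\gamma(x)$ proportional to $h(1-1/x)$ for large $x$. Therefore

$$\hat k_n\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\int_0^1\frac{h(s)}{1-s}\,ds<\infty.$$

For the uniform prior the integral diverges only logarithmically. The prior proportional to the product of the segment lengths, a discrete form of that in Green (1995), satisfies Theorem 3(i) with $\gamma(x)=1/x$.

**Other priors on $k$.** Keep the locations uniform and take $\pi_n(k)\propto\pi(k)(\log n)^{-\beta k}$ with $\beta\ge0$. For $k_0=0$, Theorem 3 shows that $\hat k_n$ is strongly consistent if and only if $\beta>1$.

For general $k_0$ under (A2), the ratio (3.1) is multiplied by $(\log n)^{-\beta}$, and the other odds remain $O(V^{-1/4})$. The proof of Theorem 1(i) applies to the range $(N,N^t]$ with $A=yau^\beta/\rho$, and now $\sum_a b/A\sim(\rho/y)\int_N^{N^t}x^{-1}(\log x)^{-\beta}dx$. Thus $P\{M(N,N^t)=0\}$ tends to $0$, $t^{-\rho\kappa}$ or $1$ according as $\beta<1$, $\beta=1$ or $\beta>1$. In particular, this repair requires no stronger spacing condition.

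## Appendix A.

Choose $\delta_1$ so that $1/2\le\psi''\le2$ on $[-2\delta_1,2\delta_1]\subset\Theta$. Chernoff's bound and the stochastic monotonicity of the family give, for $m\ge1$ and $0<\delta\le\delta_1$,

$$P_0\{|S(0,m]|>m\delta/4\}+\sup_{|\theta|\ge\delta}P_\theta\{|S(0,m]|\le m\delta/4\}\le3e^{-cm\delta^2}. \tag{A.1}$$

Consequently, for $z>0$,

$$\int P_\theta\{|S(0,m]|\le z\}\,g(\theta)\,d\theta\le C(z+\sqrt m)/m. \tag{A.2}$$

Indeed, this is trivial if $4z/m>\delta_1$. Otherwise the set $|\theta|<4z/m$ has prior mass at most $Cz/m$, and elsewhere we use (A.1) with $\delta=\min(|\theta|,\delta_1)$. After standardization, the same bounds hold around each $\theta_r^0$.

**Proof of Lemma 1.**

*Step 1: truncation.* Call an interval pure if it lies within one true segment. Let $G(j,n]$ be the event that, on every pure subinterval of $(j,n]$, the sum of the observations is within $C_1(\sqrt{mu}+u)$ of its true mean, $m$ being the length of the subinterval. By Bernstein's inequality we can fix $C_1$ so that $G=G(0,2V]$ has probability at least $1-V^{-1}$.

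The interval $(j,n]$ has a pure subinterval of length $m\ge(n-j)/(k_0+1)$. Using (A.2) if $m\ge u$, and the bound 1 otherwise, we get

$$E\{L(j,n];G(j,n]\}=\int P_\theta\{G(j,n]\}\,g(\theta)\,d\theta\le C\sqrt{u/(n-j)}. \tag{A.3}$$

Suppose next that $(j,n]\supset(J_r^0-d,J_r^0+d]$ for some $1\le r\le k_0$, where $d=\lceil\alpha u\rceil$. By (A2), both halves of this window are pure for large $N$. If $\alpha$ is large, $G(j,n]$ forces each of their averages to differ from its true mean by less than a quarter of the gap between the two means.

Compare $\theta$ with the parameter whose mean is the midpoint of that gap. By monotonicity and Chernoff's bound, one of the two requirements has $P_\theta$-probability at most $e^{-cd}$. In this case, therefore, the expectation in (A.3) is at most $V^{-c\alpha}$.

On $G$, a pure interval of length $m\ge u$ in segment $r$ has $\log\Lambda_\theta\ge-C$ whenever $|\theta-\theta_r^0|\le(mu)^{-1/2}$. Hence it has $L\ge c(mu)^{-1/2}$. Put $\Delta=\prod_{r\le k_0}\ell_r^{-1/2}\ge V^{-k_0/2}$. Keeping only the true locations in $B_{k_0}(n)$ gives

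$$B_{k_0}(n)\ge u^{-C}\Delta V^{-1/2}\quad\text{on }G,\qquad V<n\le2V. \tag{A.4}$$

*Step 2: truncated means.* Let $V_0=\lfloor(1-2\varepsilon_0)V\rfloor$. We claim that, for $V_0\le j\le2V$ and $k\le R_0$,

$$E\{B_k(j);G(0,j]\}\le\begin{cases}u^C\Delta V^{(k-k_0-1)/2},&k\ge k_0,\\ V^{-2R_0-2},&k<k_0.\end{cases} \tag{A.5}$$

By independence, each term is bounded by the product of the truncated means (A.3) of its segments. The vectors $J$ having no coordinate within $d$ of some true change point contribute at most $(2V)^{R_0}V^{-c\alpha}$. We fix $\alpha$ so that this is at most $V^{-2R_0-2}$. For $k<k_0$ there are no other vectors.

For any other $J$, select one coordinate within $d$ of each true change point. There are $O(u^{k_0})$ possible selections. A selection cuts $(0,j]$ into stretches with lengths of orders $\ell_1,\dots,\ell_{k_0},V$. By (A.3), a stretch of length $\ell$ containing $e$ further coordinates contributes at most

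$$u^C\sum_{m_0+\dots+m_e=\ell}(m_0\cdots m_e)^{-1/2}\le Cu^C\ell^{(e-1)/2}\le Cu^C\ell^{-1/2}V^{e/2}.$$

The numbers $e$ add up to $k-k_0$, which proves (A.5).

*Step 3: parts (a) and (b).* For $n\ge V_0$ write $B_k(n)=B_k^-(n)+B_k^+(n)$. Here $B_k^-$ contains the terms with $J_k<V_0$, and

$$B_k^+(n)=\sum_{V_0\le j<n}B_{k-1}(j)L(j,n],\qquad B_{-1}=0.$$

The process $B_k^-(n)1_{G(0,V_0]}$, $n\ge V_0$, is a nonnegative martingale whose mean is bounded by (A.5) with $j=V_0$. To $B_k^+$ we apply (2.1) with $a_j=B_{k-1}(j)1_{G(0,j]}$ for $V_0\le j<2V$. Taking thresholds $u^2$ times the bounds on the means, we find that with probability at least $1-Cu^{-2}$, for all $V_0\le n\le2V$,

$$\begin{aligned}B_k^-(n)&\le u^C\Delta V^{(k-k_0-1)/2}\ \ (k\ge k_0),&\qquad B_k^-(n)&\le V^{-2R_0}\ \ (k<k_0),\\ B_k^+(n)&\le u^C\Delta V^{(k-k_0)/2}\ \ (k>k_0),&B_k^+(n)&\le V^{-2R_0}\ \ (k\le k_0).\end{aligned} \tag{A.6}$$

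Dividing by (A.4) proves (a).

For adapted $a_j\ge0$, the process $\sum_{j\le n-w}a_jL(j,n]1_{G(j,j+w]}$ is a submartingale. So (A.3) and Doob's inequality give

$$P\Big\{G,\ \max_{n\le2V}\sum_{j\le n-w}a_jL(j,n]\ge y\Big\}\le\frac{C\sqrt{u/w}}y\sum_jEa_j. \tag{A.7}$$

Use the same $a_j$ as before, with $k=k_0+1$. Outside probability $Cu^{-2}$, the terms in (b) then sum to at most $u^C\Delta(1+\sqrt{V/w})$. The exponents $C$ here and in (A.4) do not depend on $q$. Thus (b) holds when $q$ is large, and we also require $q\ge7$.

*Step 4: part (c).* We can write

$$B_{k_0}^-(n)=\int\Lambda_\theta(V_0,n]\,H(d\theta),$$

where $H$ is an $\mathcal F_{V_0}$-measurable measure with $EH(\Theta)\le V^{k_0}$. Let $V_1=\lfloor(1-\varepsilon_0)V\rfloor$. The integral over $|\theta|>V^{-1/4}$, multiplied by $1_{G(V_0,V_1]}$, is a martingale for $n\ge V_1$. By (A.1) its mean is at most $3V^{k_0}e^{-c\sqrt V}$. Together with (A.6), this gives, outside probability $Cu^{-2}$,

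$$B_{k_0}(n)=\int_{|\theta|\le V^{-1/4}}\Lambda_\theta(V_0,n]\,H(d\theta)+O(V^{-2R_0}),\qquad V_1\le n\le2V.$$

On $G$ we have $\log\Lambda_\theta(j,n]=O(V^{-1/5})$ for $|\theta|\le V^{-1/4}$, $V<n\le 2V$ and $n-w<j<n$. Now (c) follows from (A.4).

*Step 5: part (d).* Terms in $Q_n^*$ but not in $Q_n$ have $j\le n-w$. By (A.7), their sum ever exceeds $V/(2u)$ on $G$ with probability at most $Cu^{3/2}w^{-1/2}\le Cu^{-2}$.

Terms in $Q_n$ but not in $Q_n^*$ have $j$ within $w$ of the left end of a block. There are $O(Vu^{-4})$ such indices. By (2.1), their sum ever exceeds $V/(2u)$ with probability $O(u^{-3})$. This proves (d).

**Proof of Lemma 2.** Let $U\subset\{|\theta|\ge\delta\}$ with $g(U)>0$. We first show that

$$P(R_n^U\ge A)\le\frac{Cg(U)}{A\delta^2}. \tag{A.8}$$

Put $L_m=L^U(0,m]/g(U)$, a martingale with mean one. By reversing the order of the observations, $R_n^U/g(U)$ has the law of $\sum_{m=1}^nL_m$.

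Let $\mathcal N(y)=\#\{m\ge1:L_m\ge y\}$, and let $\sigma$ be the first such $m$. Given $\mathcal F_\sigma$, the ratio $L'_s=L_{\sigma+s}/L_\sigma$ is again a probability mixture of likelihood ratios over $U$. Splitting according to the test in (A.1) gives $E\{\min(1,L'_s)\mid\mathcal F_\sigma\}\le3e^{-cs\delta^2}$.

If $\mathcal N(y)>s$, then $L_m\ge y$ for some $m\ge\sigma+s$. The maximal inequality and $L_\sigma\ge y$ therefore yield

$$P\{\mathcal N(y)>s\}\le E\{\min(1,L_\sigma L'_s/y);\sigma<\infty\}\le\frac{3e^{-cs\delta^2}}yE(L_\sigma;\sigma<\infty)\le\frac{3e^{-cs\delta^2}}y.$$

Hence $\|\mathcal N(y)\|_2\le Cy^{-1/2}\delta^{-2}$. By Minkowski's inequality, $\sum_m\min(L_m,y_0)=\int_0^{y_0}\mathcal N(y)\,dy$ has $L^2$ norm at most $C\sqrt{y_0}\,\delta^{-2}$. It follows that

$$P\Big(\sum_mL_m\ge z\Big)\le\frac1{y_0}+\frac{Cy_0}{\delta^4z^2}.$$

Taking $y_0=z\delta^2$ and $z=A/g(U)$ proves (A.8).

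Now choose $i_0\ge0$ with $\delta_1/2<2^{i_0}\delta\le\delta_1$. Let $U_i=\{2^i\delta\le|\theta|<2^{i+1}\delta\}$ for $i<i_0$, and $U_{i_0}=\{|\theta|\ge2^{i_0}\delta\}$. In every case $g(U_i)\le C2^i\delta$. Apply (A.8) to $U_i$, with $2^i\delta$ in place of $\delta$ and threshold $A/\{2(i+1)^2\}$. The thresholds sum to less than $A$, and the probabilities sum to at most $C(A\delta)^{-1}\sum_i(i+1)^22^{-i}$. This proves the lemma.

**Proof of Lemma 3.** We first restrict the mixture to a set $U$ and remove the restriction in Step 5.

- In case (i), $U$ is the union of two fixed compact intervals in $\Theta$, one on each side of 0, and $F(x)=1\{x>0\}$.
- In case (ii), $U=\{\varepsilon\sqrt\lambda\le|\theta|\le\sqrt\lambda/\varepsilon\}$ with $0<\varepsilon<1$ fixed, and $F(x)=1-e^{-\lambda x}$.

Let $D^U(A)=\#\{n\le b:R_n^U\ge A\}$ and $T=\inf\{n:R_n^U\ge A\}$. Define a probability measure on $U$ by $\mu_n(U')=R_n^{U'}/R_n^U$. Then

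$$R_{n+s}^U=R_n^U\int\Lambda_{\theta'}(n,n+s]\,\mu_n(d\theta')+\sum_{i=n}^{n+s-1}L^U(i,n+s]. \tag{A.9}$$

*Step 1: change of measure.* Let $P_{j,\theta}$ be the law with parameter 0 up to time $j$ and $\theta$ afterwards. Put $\phi_T=E\{F(D^U(A))\mid\mathcal F_T\}$, computed under $P$. On $\{T=n\}$, insert the factor

$$1=\frac1{R_n^U}\sum_{j<n}\int_U\Lambda_\theta(j,n]\,g(\theta)\,d\theta .$$

Summing over $n\le b$ gives

$$\frac AbEF(D^U(A))=\frac1b\sum_{j=0}^{b-1}\int_UE_{j,\theta}\Big(\frac{A\phi_T}{R_T^U};\,j<T\le b\Big)g(\theta)\,d\theta. \tag{A.10}$$

The expectations on the right lie in $[0,1]$. By bounded convergence it suffices to find their limit along an arbitrary sequence $j\le b-u^{7/2}$. In case (i), $\theta$ is a fixed interior point of $U$. In case (ii), $\theta=v\sqrt\lambda$ with $v$ fixed and $\varepsilon<|v|<1/\varepsilon$. Stochastic orders in Steps 2 and 3 refer to $P_{j,\theta}$.

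*Step 2: the approach to the threshold.* Let

$$K(\theta,\theta')=\psi(\theta')-\psi(\theta)-(\theta'-\theta)\psi'(\theta),\qquad K=K(\theta,0).$$

For $\theta'\in U$ we have $K(\theta,\theta')\asymp(\theta'-\theta)^2$, $K\asymp\theta^2$ and $|\theta'|\le C|\theta|$. Set

$$m=\Big\lfloor\frac{\log A-u^{2/3}}K\Big\rfloor,\qquad n_0=j+m,\qquad s_0=\Big\lceil\frac{2u^{2/3}}K\Big\rceil.$$

Thus $m\asymp u/\theta^2=O(u^3)$ and $s_0/m=O(u^{-1/3})$. By Kolmogorov's inequality, $S(i,n]-(n-i)\psi'(\theta)=O_p(\sqrt m)$ uniformly in $j\le i<n\le n_0+s_0$. Uniformly in these indices and in $\theta'\in U$, it follows that

$$\log\Lambda_{\theta'}(i,n]=(n-i)\{K-K(\theta,\theta')\}+O_p(\sqrt u). \tag{A.11}$$

For $j\le i<n_0$ we also have the identity

$$\log\frac{\Lambda_{\theta'}(i,n_0]}{\Lambda_\theta(j,n_0]}=(\theta'-\theta)\{S(i,n_0]-(n_0-i)\psi'(\theta)\}-(n_0-i)K(\theta,\theta')-\log\Lambda_\theta(j,i]. \tag{A.12}$$

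Take $i=j$ and integrate over $|\theta'-\theta|\le m^{-1/2}$, an interval which eventually lies in $U$. This gives

$$R_{n_0}^U\ge m^{-1/2}e^{-O_p(1)}\Lambda_\theta(j,n_0]. \tag{A.13}$$

In the other direction, (2.1) gives $\max_{n\le j}R_n^U=O_p(b)$. For $U'\subset U$ and $j<n\le n_0$,

$$R_n^{U'}\le(R_j^U+m)\max_{j\le i<n}\sup_{\theta'\in U'}\Lambda_{\theta'}(i,n]. \tag{A.14}$$

By (A.11), (A.13) and (A.14), both $\log R_{n_0}^U$ and $\max_{n\le n_0}\log R_n^U$ equal $\log A-u^{2/3}+O_p(\sqrt u)$. In particular, $T>n_0$ with probability tending to one.

Let $U_f=\{\theta'\in U:|\theta'-\theta|>u^{1/10}m^{-1/2}\}$. We bound (A.12) on $U_f$. Since $1/\Lambda_\theta(j,i]$ is a martingale under $P_{j,\theta}$, the last term of (A.12) is at most $O_p(1)$ uniformly in $i$. So for $n_0-i\ge m/2$, (A.12) is uniformly at most $-cu^{1/5}$ with probability tending to one. For $n_0-i<m/2$, (A.11) gives the stronger bound $-cu$. Since $b$ and $m$ are at most powers of $u$, (A.13) and (A.14) imply

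$$\mu_{n_0}(U_f)=o_p(1). \tag{A.15}$$

*Step 3: the crossing.* Given $\mathcal F_{n_0}$, the process

$$Y_s=\int\frac{\Lambda_{\theta'}(n_0,n_0+s]}{\Lambda_\theta(n_0,n_0+s]}\,\mu_{n_0}(d\theta')$$

is a martingale. By Pinsker's inequality, the conditional mean of $|Y_{s_0}-1|$ is at most

$$2\mu_{n_0}(U_f)+\sup_{\theta'\in U\setminus U_f}\sqrt{2s_0K(\theta,\theta')}=o_p(1)+O(u^{-1/15}).$$

Doob's inequality gives $\max_{s\le s_0}|Y_s-1|=o_p(1)$. Together with (A.15), it also shows that the part of $Y_s$ coming from $U_f$ is uniformly $o_p(1)$. By (A.11), the last sum in (A.9), with $n=n_0$ and $s\le s_0$, is at most $\exp\{O_p(u^{2/3})\}=o_p(A)$. Hence, uniformly in $s\le s_0$,

$$R_{n_0+s}^U/A=e^{\zeta_s-h_0}\{1+o_p(1)\}+o_p(1), \tag{A.16}$$

where $\zeta_s=\log\Lambda_\theta(n_0,n_0+s]$ and $h_0=\log(A/R_{n_0}^U)$.

The walk $\zeta$ is independent of $h_0$. Moreover $h_0=u^{2/3}\{1+o_p(1)\}$ and $\zeta_{s_0}=2u^{2/3}\{1+o_p(1)\}$. Thus $n_0<T\le n_0+s_0\le b$ with probability tending to one. The bounds just given also show that $\mu_T(U_f)=o_p(1)$.

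In case (i), fix $\eta>0$. By (A.16), with probability tending to one, $T-n_0$ lies between the first passage times of $\zeta$ over $h_0-\eta$ and $h_0+\eta$. These times agree unless the overshoot of $h_0-\eta$ is at most $2\eta$. As $\chi_\theta$ has a density, letting $\eta\to0$ shows that $\log(R_T^U/A)\xrightarrow{d}\chi_\theta$. Here $\phi_T=1$ on $\{T\le b\}$, so (A.10) gives

$$\frac AbP\{D^U(A)>0\}\to\int_U\nu(\theta)g(\theta)\,d\theta. \tag{A.17}$$

In case (ii), the largest absolute step of $\zeta$ up to time $s_0$ is $O_p(|\theta|\log u)=o_p(1)$. Since $R_{T-1}^U<A\le R_T^U$, (A.16) gives $R_T^U/A\to1$ in probability.

*Step 4: the time above the threshold in case (ii).* By (A.9), $\phi_T$ is a function of $(T,R_T^U,\mu_T)$. In view of Step 3, it suffices to evaluate it along deterministic values for which

$$R_T^U/A\to1,\qquad\mu_T(U_f)\to0,\qquad(b-T)\theta^2\to\infty.$$

The observations after $T$ now have law $P_0$. Use (A.9) with $n=T$. By (2.1), its last sum is uniformly $O_p(b)=o_p(A)$.

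Write $Y'_s$ for the integral in (A.9), and fix $t_0>0$. Outside $U_f$ we have $|\theta'-\theta|=o(|\theta|)$. The inequalities of Pinsker and Doob therefore give

$$\max_{s\le t_0/\theta^2}|Y'_s-\Lambda_\theta(T,T+s]|=o_p(1).$$

By Donsker's theorem, $R^U_{T+\lfloor t/\theta^2\rfloor}/A$ converges weakly on $[0,t_0]$ to $\exp\{W(t)-t/2\}$, where $W$ is a standard Brownian motion.

By the maximal inequality, the probability that the martingale $Y'_s$ reaches $1/2$ after time $t_0/\theta^2$ has upper limit at most $E\min\{1,2e^{W(t_0)-t_0/2}\}$. This tends to zero as $t_0\to\infty$. The set $\{t:W(t)=t/2\}$ has Lebesgue measure zero a.s. Consequently

$$\theta^2D^U(A)\xrightarrow{d}\mathcal A:=\int_0^\infty1\{W(t)\ge t/2\}\,dt,$$

and $\phi_T\to1-Ee^{-\mathcal A/v^2}$. Substituting $\theta=v\sqrt\lambda$ in (A.10), we conclude that

$$\frac A{b\sqrt\lambda}E\{1-e^{-\lambda D^U(A)}\}\to g(0)\int_{\varepsilon\le|v|\le1/\varepsilon}(1-Ee^{-\mathcal A/v^2})\,dv. \tag{A.18}$$

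*Step 5: removing the restriction.* Clearly $D\ge D^U(A)$. Fix $0<\eta<1$. In case (i), (2.1) gives

$$P(D>0)\le P\{D^U((1-\eta)A)>0\}+\frac{b\,g(\Theta\setminus U)}{\eta A}.$$

Apply (A.17), let $U$ increase to $\Theta\setminus\{0\}$, and then let $\eta\to0$. This proves (i).

In case (ii), put $U_-=\{|\theta|<\varepsilon\sqrt\lambda\}$ and $U_+=\{|\theta|>\sqrt\lambda/\varepsilon\}$. Then

$$1-e^{-\lambda D}\le1-e^{-\lambda D^U((1-\eta)A)}+1\{D^{U_-}(\eta A/2)>0\}+\lambda D^{U_+}(\eta A/2).$$

By (2.1) and lemma 2 respectively, each of the last two terms has expectation at most $C\varepsilon\sqrt\lambda\,b/(\eta A)$, with $C$ independent of $\varepsilon$ and $\eta$. Apply (A.18), let $\varepsilon\to0$, and then let $\eta\to0$. Appendix B evaluates the resulting integral as $8\sqrt2/3$, which proves (ii).

## Appendix B.

The Laplace transform of $\mathcal A$ is classical, and we recall its derivation. Start the process $W(t)-t/2$ at $x$, and let $\varphi(x)$ be the Laplace transform, at $s>0$, of its total time in $[0,\infty)$. By the Feynman–Kac formula, $\varphi$ is the bounded, continuously differentiable solution of

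$$\tfrac12\varphi''-\tfrac12\varphi'=s1\{x>0\}\varphi,\qquad\varphi(-\infty)=1.$$

Thus $\varphi(x)=1-\{1-\varphi(0)\}e^x$ for $x<0$, and $\varphi(x)=\varphi(0)\exp\{-x(\sqrt{1+8s}-1)/2\}$ for $x>0$. Matching derivatives at zero gives

$$Ee^{-s\mathcal A}=\varphi(0)=\frac2{1+\sqrt{1+8s}}.$$

For $v=\sqrt8\sinh z$ with $z>0$, this yields $1-Ee^{-\mathcal A/v^2}=e^{-2z}$. Hence

$$\int_{-\infty}^\infty(1-Ee^{-\mathcal A/v^2})\,dv=2\sqrt8\int_0^\infty e^{-2z}\cosh z\,dz=\frac{8\sqrt2}3.$$

## References

Barry, D. and Hartigan, J. A. (1992). Product partition models for change point problems. *Ann. Statist.* **20**, 260-279.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Ann. Statist.* **36**, 938-962.

Du, C., Kao, C.-L. M. and Kou, S. C. (2016). Stepwise signal extraction via marginal likelihood. *J. Amer. Statist. Assoc.* **111**, 314-330.

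Gordon, L. and Pollak, M. (1997). Average run length to false alarm for surveillance schemes designed with partially specified pre-change distribution. *Ann. Statist.* **25**, 1284-1310.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* **82**, 711-732.

Guha, N. and Datta, J. (2021). On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.

Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B* **41**, 190-195.

Hjort, N. L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than ε from its target value. *Ann. Statist.* **20**, 469-489.

Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* **5**, 946-954.

Lee, C.-B. (1998). Bayesian estimation of the number of change points. *Statist. Sinica* **8**, 923-939.

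Lian, H. (2010). Posterior convergence and model estimation in Bayesian change-point problems. *Electron. J. Statist.* **4**, 239-253.

Pollak, M. (1987). Average run lengths of an optimal method of detecting a change in distribution. *Ann. Statist.* **15**, 749-779.

Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. *Theory Probab. Appl.* **53**, 430-442.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41**, 1397-1409.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer, New York.

Yakir, B. (1995). A note on the run length to false alarm of a change-point detection policy. *Ann. Statist.* **23**, 272-281.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* **6**, 181-189.
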